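# Decoding inside the erasure is as hard as sparse linear algebra for quantum expander codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishna and Pattison showed that quantum expander codes with expansion parameter $\epsilon<1/4$ and design distance $D$ can be decoded from any $s<D$ erasures in time $O(s)$. Unlike classical peeling, their decoder may return a correction that acts on qubits that were never erased. We ask whether this is necessary.

For every family of such codes whose graphs can be built in almost linear time, we prove that finding a correction *inside* a worst-case erasure is equivalent to solving general sparse linear systems over $\mathbb F_2$. The reductions are randomized and take almost linear time, whereas the best algorithm we know for such systems is quadratic. The equivalence holds below the design distance, and it persists if the correction may act on $s/2^{(\log s)^{3/4}}=s^{1-o(1)}$ qubits outside the erasure. Similarly, deciding whether a syndrome can be explained inside an erasure is equivalent to deciding whether a sparse system is solvable.

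## 1 Introduction

An erasure decoder is told a set $L$ of unreliable positions and the syndrome of an error $E\subseteq L$. For a classical code and an erasure smaller than the distance, its task is to find $E$. For classical expander codes, peeling does this in linear time.

A quantum decoder only needs a correction that differs from $E$ by a stabilizer, and such a correction need not lie in $L$. Most quantum erasure decoders nevertheless search inside $L$. On surface codes this restriction costs nothing [DZ20]. For quantum expander codes [TZ14, LTZ15], Krishna and Pattison [KP26] obtained linear time up to the design distance by dropping it. Their algorithm Small-Set-Peeling trades erased qubits for intact ones, and they identify this freedom as its key ingredient. Does a fast decoder really have to leave the erasure, and if so, by how much?

**Our main result is that staying inside a worst-case erasure, or nearly inside it, is as hard as solving an arbitrary sparse linear system.** Suppose that sparse systems over $\mathbb F_2$ can be neither solved nor tested for solvability in almost linear time. We then have the following consequences.

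1. **Correcting is easier than explaining.** An erasure below the design distance can be corrected in linear time. An error inside it that explains the syndrome cannot be found in almost linear time.

2. **Leaving a little does not help.** On some erasures of size $s$, a linear-time decoder must act on $s^{1-o(1)}$ intact qubits. Small-Set-Peeling acts on $O(s)$, so it is optimal in this respect up to a factor $s^{o(1)}$.

3. **The promise $E\subseteq L$ cannot be checked quickly.** This check is also the cluster-validity test in the Union-Find decoder for quantum LDPC codes [DLB22].

### 1.1 Our Result

We consider the codes of [KP26]. These are hypergraph products of a bounded-degree two-sided expander with $\epsilon<1/4$, with $N$ qubits and design distance $D=\Theta(\sqrt N)$; see Section 3. By symmetry, we treat only $Z$-type errors.

A family of these codes is *constructible* if, given $n$, the graph of a member with $\Theta(n)$ vertices can be produced in time $n^{1+o(1)}$, with failure probability $o(1)$. Random biregular graphs of large enough degrees are an example. Algorithms may be randomized and must succeed with probability $2/3$.

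The *spill* of a set of qubits $\widehat E$ is $|\widehat E\setminus L|$. To *decode with spill $k$* is to output a set of spill at most $k$ with the given syndrome, under the promise that some $E\subseteq L$ has this syndrome. We do not require the output to be equivalent to $E$, which only strengthens the hardness results.

The qubits form two square arrays. An erasure is *narrow* if, in each array, it meets fewer than $D$ rows and fewer than $D$ columns. Narrow erasures can contain $\Theta(N)$ qubits, and Small-Set-Peeling still corrects them in linear time (Observation 6).

The *size* of a linear system is its number of nonzero coefficients. Put $\mu(s)=s/2^{(\log s)^{3/4}}$.

**Theorem 1.** *Fix a constructible family of quantum expander codes with $\epsilon<1/4$, and constants $\theta\ge1$ and $0<\gamma<1$. The following are equivalent.*

1. *All solvable systems of size $t$ over $\mathbb F_2$ can be solved in time $t^{\theta+o(1)}$.*
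2. *All erasures of size $s<D$ can be decoded with spill $0$ in time $s^{\theta+o(1)}$.*
3. *All erasures of size $s\le\gamma D$ can be decoded with spill $\mu(s)$ in time $s^{\theta+o(1)}$.*
4. *All narrow erasures can be decoded with spill $0$ in time $N^{\theta+o(1)}$.*
5. *All narrow erasures can be decoded with spill $\mu(N)$ in time $N^{\theta+o(1)}$.*

Wiedemann's algorithm [Wie86] gives $\theta=2$, and we know of no smaller exponent. If $2$ is optimal, then leaving the erasure gives a quadratic speedup, both in $s$ and in $N$.

The following corollaries concern the same families.

**Corollary 2 (Testing).** *Theorem 1 also holds for the decision versions of its statements. In (1), decide whether the system is solvable. In (2)–(5), distinguish the case that a subset of $L$ has the given syndrome from the case that every set with this syndrome exceeds the allowed spill.*

**Corollary 3 (Unique errors).** *Suppose that statement (2) holds just for erasures in which the syndrome determines the error. Then systems of size $t$ with a unique solution can be solved in time $t^{\theta+o(1)}$.*

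A *maximum-likelihood* erasure decoder outputs a correction equivalent to some error in $L$ with the given syndrome. Its spill is unrestricted.

**Corollary 4 (Maximum likelihood).** *Assume also that every bit of the underlying classical codes is nonzero in some codeword. Suppose that maximum-likelihood decoding takes time $N^{\theta+o(1)}$ on all erasures that are narrow apart from one row. Then solvability of systems of size $t$ can be decided in time $t^{\theta+o(1)}$.*

These statements are unconditional, but the lower bounds drawn from them depend on the hardness of sparse systems. They concern worst-case erasure patterns and say nothing about independent random erasures.

### 1.2 Related work

**Erasure recovery.** Pruned peeling and the VH decoder [CLLD24] return corrections inside the erasure. So do cluster decomposition [YGP24], inactivation and Maxwell decoding [PGYP26, FLL26], and Small-Set-Flip restricted to the erasure [PVB+25]. By Theorem 1, if any of these decoded all erasures of size $s\le\gamma D$ in time $s^{1+o(1)}$, it would solve all sparse systems in almost linear time. Small-Set-Peeling is not restricted in this way, and neither is Ostrev's decoder [Ost26], which works on whole rows and columns. Connolly et al. [CLLD24] asked for a linear-time maximum-likelihood erasure decoder. Corollary 4 is a conditional negative answer in the worst case.

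**Hardness.** Decoding errors at unknown locations is hard for general stabilizer codes [HL11, IP15], and minimum-weight decoding is NP-hard for some topological codes [GWK26, WT26]. Erasure decoding takes polynomial time, and we know of no earlier hardness result for it on quantum expander codes. The closest results in spirit show that structured linear algebra can be as hard as the general case. Examples are those of Edelsbrunner and Parsa for Betti numbers [EP14] and of Kyng and Zhang over the reals [KZ17].

**Techniques.** Reading a generator's coefficient from a check that sees no other generator follows the use of pair checks in [KP26]. Our layout adapts the mesh of trees and hypercube routing [Lei92], and random-walk routing in expanders [BFU94]. Section 5 specializes the standard construction of short probabilistically checkable proofs [BFLS91, PS94, BS08] to linear equations. Other reductions from exact to approximate solving appear in [BV21].

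## 2 Technical Overview

### 2.1 Intact qubits as equations

**Vignette #1.** Take a chain of generators $g_1,\dots,g_k$ in which $g_i$ and $g_{i+1}$ share a qubit $z_i$. Let $z_0$ be another qubit of $g_1$. Erase all their supports except for $z_0,\dots,z_{k-1}$, and present the syndrome of $\{z_0\}$.

The set $\{z_0\}$ is a valid correction, but it lies outside the erasure. Adding $g_1$ clears $z_0$ and flips $z_1$. This forces us to add $g_2$, and so on. If $x_i$ records whether $g_i$ is added, then the intact qubit $z_i$ imposes the equation $x_i=x_{i+1}$.

**Vignette #2.** An intact qubit shared by three generators imposes $x_1+x_2+x_3=0$. If we add its syndrome to the input, it imposes $x_1+x_2+x_3=1$ instead.

Chains and these gates can express any linear system. A decoder that may leave the erasure never has to solve it, since it can flip the intact qubits directly.

### 2.2 Layout & robustness

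Three difficulties remain.

First, the code is given to us, so the system must be drawn in the product of two arbitrary expanders. We build a routing backbone in each factor and attach well-separated terminals to it. Gates and wires are then placed at random, and the local lemma removes collisions.

Second, a correction might use generators outside our drawing. We arrange that each equation is enforced by a few checks that see nothing else of the erasure. A correction of spill $k$ then violates only $O(k)$ equations.

Third, an assignment that violates even one equation may be useless. We therefore encode the system beforehand, so that a near-solution can be decoded to an exact one.

## 3 Background & Definitions

### 3.1 Expander graphs

Let $G$ be a simple $(\Delta_V,\Delta_C)$-biregular bipartite graph on $V\sqcup C$, with constant degrees and $n=|V|>|C|$. We assume that $n$ is large and that $D=\Theta(n)$. The hypothesis $\epsilon<1/4$ gives
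$$|\Gamma(X)|>\tfrac34\Delta|X|$$
for every nonempty set $X$ of fewer than $D$ vertices on one side, where $\Delta$ is the degree on that side. Applying this to two vertices of $V$ with a common neighbor shows that $3\le\Delta_V<\Delta_C$. Implicit constants depend on the degrees and on a lower bound for $D/n$.

We use two copies of $G$, called *factors*. In the first factor, the vertices of $C$ are *points* and those of $V$ are *links*. In the second factor, the roles are reversed. A link *contains* its neighbors, and distinct points are *adjacent* if they share a link. Distances between points refer to this adjacency. A link is *private in $X$* if it contains exactly one point of $X$.

**Fact 5.** *Let $X$ be a nonempty set of fewer than $D$ points of degree $\Delta$.*

*(a) More than $\Delta|X|/2$ links are private in $X$. Hence more than $|X|/2$ points of $X$ lie on private links, and more than $|X|/2$ points outside $X$ are adjacent to $X$.*

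*(b) If $|X|\le4$, every point of $X$ lies on a private link.*

*(c) Two points share fewer than $\Delta/2$ links.*

*Proof.* Counting edges shows that there are at least $2|\Gamma(X)|-\Delta|X|$ private links, which gives (a). For (b), note that $|\Gamma(X)|>\Delta(|X|-1)$. For (c), apply expansion to the pair. ∎

### 3.2 Quantum expander codes

Generators are pairs of points $(c,v)\in C\times V$, and checks are pairs of links $(\nu,\zeta)\in V\times C$. The qubits are $(V\times V)\sqcup(C\times C)$, and
$$\operatorname{supp}(c,v)=\Gamma(c)\times\{v\}\ \sqcup\ \{c\}\times\Gamma(v),\qquad \operatorname{supp}(\nu,\zeta)=\{\nu\}\times\Gamma(\zeta)\ \sqcup\ \Gamma(\nu)\times\{\zeta\}.$$
First coordinates index rows, and second coordinates index columns. We identify sets with their indicator vectors and write $\sigma(E)$ for the syndrome of $E$. For a set $F$ of generators, $\operatorname{supp}(F)$ is the union of their supports.

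Let $H\in\mathbb F_2^{C\times V}$ be the adjacency matrix of $G$. A set of qubits is a pair of matrices $(Y_V,Y_C)$, and its syndrome is $Y_VH^T+H^TY_C$. The sum of generators with coefficients $M\in\mathbb F_2^{C\times V}$ is $(H^TM,MH^T)$. Two errors are *equivalent* if they differ by such a sum.

**Observation 6.** *Small-Set-Peeling corrects every narrow erasure $L$ in time $O(|L|)$.*

*Proof.* The analysis in [KP26, Section 4] uses $|L|<D$ only to apply expansion to two kinds of sets: the set of columns met by $L$ in $V\times V$, and sets of rows met by $L$ in $C\times C$. These columns and rows never increase during the algorithm. Indeed, it adds the support of $(c,v)$ only when column $v$ of $V\times V$ and row $c$ of $C\times C$ already contain erased qubits. ∎

### 3.3 Linear systems

We check and discard equations without unknowns, and we discard unknowns that never occur. A system is *cubic* if each equation has at most three unknowns and each unknown occurs at most three times.

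**Lemma 7.** *A system $S$ of size $t$ can be converted in linear time into a cubic system $S'$ of size $O(t)$, with a bijection between their solutions. If each unknown of $S$ occurs at most $w$ times, then an assignment violating $k$ equations of $S'$ gives one violating at most $wk$ equations of $S$.*

*Proof.* Give each occurrence of an unknown its own copy, and join the copies by a path of equalities. Split long equations using partial sums. Read each unknown from its first copy. A violated equality spoils at most $w$ equations of $S$, and any other violation spoils at most one. ∎

## 4 The embedding & its analysis

This section proves the following theorem for every graph $G$ of Section 3.1, given by adjacency lists. It needs no assumption on girth or spectrum.

**Theorem 8.** *There are constants $\eta,\beta_0>0$ with the following property. Let $S$ be a cubic system of size $t\ge2$, and suppose that*

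*(a) $t\log t\le\eta D$, or (b) $t\le N/(\log N)^{\beta_0}$.*

*With probability $1-o(1)$, we can construct a narrow erasure $L$ and a syndrome $\sigma$ such that:*

1. *The errors $E\subseteq L$ with syndrome $\sigma$ are in bijection with the solutions of $S$.*
2. *From any set $E$ with syndrome $\sigma$, we can read off an assignment that violates $O(|E\setminus L|)$ equations of $S$, by inspecting one qubit per unknown.*

*In case (a), $|L|=O(t\log t)$ and the construction takes time $t\,\mathrm{polylog}\,N$. In case (b), it takes time $N\,\mathrm{polylog}\,N$.*

Fix $\eta_0>0$ so small that, for any set of at most $\eta_0D$ points, the points within distance $4$ of it and their links number fewer than $D$.

### 4.1 Backbones

An *$(h,\ell,\kappa)$-backbone* in a factor is a set $K$ of points, with $h\le|K|\le\eta_0D$, together with a *route* for each ordered pair in $K^2$. A route is a connected set of at most $\ell$ points of $K$ that contains the pair and can be computed in time $\ell\,\mathrm{polylog}\,N$. Each point must lie on at most $\kappa|K|^2$ routes. Necessarily $\kappa\ge1/|K|$.

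**Lemma 9.** *In either factor, we can construct:*

*(a) an $(h,O(\log h),1)$-backbone, for any $2\le h\le\eta_0D$, in time $h\,\mathrm{polylog}\,N$;*

*(b) an $(n/\mathrm{polylog}\,n,\ \mathrm{polylog}\,n,\ \mathrm{polylog}(n)/n)$-backbone, in time $N\,\mathrm{polylog}\,N$ and with probability $1-o(1)$.*

*Proof.* (a) Take the first $h$ points of a breadth-first search, and route along the search tree. By Fact 5(a), balls grow by a factor of at least $3/2$ per step, so the depth is $O(\log h)$.

(b) We use the expander decomposition of Saranurak and Wang [SW19]. Given $\phi$ and a graph with $e$ edges, it finds, with high probability and in time $O(e\log^4e/\phi)$, a vertex partition with $O(\phi e\log^3e)$ crossing edges whose parts induce subgraphs of conductance at least $\phi$.

Apply this to the adjacency graph of the points, with $\phi=\log^{-4}n$. If all parts had fewer than $D$ points, Fact 5(a) would give $\Omega(n)$ crossing edges. So some part $Y$ has $|Y|\ge D$. Add loops to make the random walk on $Y$ lazy and symmetric. By Cheeger's inequality, all its transition probabilities are at least $1/(2|Y|)$ after $\tau=\mathrm{polylog}\,n$ steps.

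Choose $j$ with $2^j=\Theta(n/(\tau\log^2n))$. Map the vertices of the cube $\{0,1\}^j$ to independent uniform points of $Y$. For each cube edge, sample $\tau$-step walks from the image of one end until a walk stops at the image of the other. This takes $O(n)$ trials in expectation, so the total expected time is $N\,\mathrm{polylog}\,N$.

The accepted walk takes each value with at most twice the probability of a walk from a uniform start. It therefore visits a given point with probability $O(\tau/n)$. The walks belonging to one direction of the cube are independent. By the Chernoff bound, with high probability every point lies on $O(\log n)$ walks per direction, and so on $O(\log^2n)$ walks in total.

Let $K$ be the union of the walks. Then $2^j/O(\log^2n)\le|K|\le j2^j(\tau+1)=O(n/\log n)$. Attach each point of $K$ to a cube vertex at an end of a walk through it. Each cube vertex receives at most $j(\tau+1)$ points.

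The route between two points consists of their two attaching walks and the walks along the cube path that corrects coordinates from left to right. A cube edge lies on $2^j$ of these cube paths. So each walk, and hence each point, lies on at most $n\,\mathrm{polylog}\,n$ routes. Finally, $|K|^2\ge n^2/\mathrm{polylog}\,n$. ∎

### 4.2 Sites

Fix a backbone $K$. The *level* of a point is its distance from $K$. A *site* is a tuple $(u,b_0,b_1,b_2,b_3)$ of distinct points of levels $1,2,3,4,4$ such that $u,b_0,b_1$ is a path and $b_1,b_2,b_3$ lie on a common link. The points $b_i$ are its *terminals*. Its *foot* is a chosen point of $K$ adjacent to $u$.

**Lemma 10.** *In time $|K|\,\mathrm{polylog}\,N$, we can find $\Omega(|K|)$ sites that are pairwise disjoint and nonadjacent. Each terminal then lies on a link that is private in the union of $K$ and all these sites.*

*Proof.* Let $X$ be the set of points of level at most $3$. By Fact 5(a), more than $|K|/2$ points of $X$ lie on links private in $X$. Let $b_1$ be such a point. Its private link contains at least two other points $b_2,b_3$, both outside $X$. So $b_1$ has level $3$, and $b_2,b_3$ have level $4$. A shortest path back to $K$ supplies $b_0$, $u$ and the foot.

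Greedily keep a constant fraction of these sites, with their points $b_1$ at pairwise distance at least $6$. Each site lies within distance $2$ of its point $b_1$, so the sites we keep are disjoint and nonadjacent.

A terminal is adjacent neither to $K$ nor to another site. Adjacent points differ in level by at most one, so it has at most three neighbors in its own site. Apply Fact 5(b) to the terminal and these neighbors. ∎

We now fix a backbone and sites in each factor.

- In the first factor, shorten each site to $(u,b_0)$. Let $A$ be the set of points $b_0$, and let $I$ be the union of the backbone and the shortened sites. Each $a\in A$ is adjacent in $I$ only to its own point $u$. Fix a link $\nu(a)$ through $a$ that is private in $I$.
- In the second factor, let $B$ be the set of all terminals, and let $J$ be the union of the backbone and the sites. Each point of $J\setminus B$ is adjacent to at most one point of $B$. For $b\in B$, fix a link $\zeta(b)$ through $b$ that is private in $J$.

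### 4.3 Wirings

A *wiring* consists of a set of generators $F\subseteq(A\times J)\cup(I\times B)$ and sets of qubits $R\subseteq Z\subseteq\operatorname{supp}(F)$. Each qubit of $Z$ must have the form $(a,\zeta)$ with $a\in A$, or the form $(\nu,b)$ with $b\in B$. The wiring defines a system
$$W:\qquad\sum_{g\in F:\ z\in\operatorname{supp}(g)}x_g=R(z)\qquad(z\in Z)$$
and a decoding instance
$$L=\operatorname{supp}(F)\setminus Z,\qquad\sigma=\sigma(R).$$
Since $L\subseteq(\Gamma(I)\times J)\sqcup(I\times\Gamma(J))$, this erasure is narrow.

For an assignment $x$, put $E(x)=R+\sum_gx_g\operatorname{supp}(g)$. This set has syndrome $\sigma$, and it lies in $L$ exactly when $x$ solves $W$.

Conversely, let $E$ be any set with syndrome $\sigma$, and put $y=E+R$. Its *readout* $x^E$ is defined, for $(c,v)\in F$, by
$$x^E_{(c,v)}=\begin{cases}y(\nu(c),v)&\text{if }c\in A,\\ y(c,\zeta(v))&\text{otherwise.}\end{cases}$$
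The qubit used here lies in the support of no other generator in $I\times J$. Hence the readout of $E(x)$ is $x$.

**Lemma 11.** *If $E$ has syndrome $\sigma$, then $x^E$ violates $O(|E\setminus L|)$ equations of $W$.*

*Proof.* Call a check *clean* if its support misses $E\setminus L$. Within the support of a clean check, $y$ vanishes outside $\operatorname{supp}(F)$ and equals $R$ on $Z$. Also, $y$ has zero syndrome.

Consider a clean check $(\nu(a),\zeta)$ with $a\in A$. Since $\nu(a)$ is private in $I$, its qubit $(\nu(a),v)$ lies in $\operatorname{supp}(F)$ only if $(a,v)\in F$. Its qubit $(c,\zeta)$ does so only if $c=a$. The check therefore reads
$$y(a,\zeta)=\sum_{v\in\Gamma(\zeta):\ (a,v)\in F}x^E_{(a,v)}.\tag{1}$$
If $(a,\zeta)\in Z$, this is the corresponding equation of $W$.

In the same way, a clean check $(\nu,\zeta(b))$ with $b\in B$ reads
$$y(\nu,b)=\sum_{c\in\Gamma(\nu):\ (c,b)\in F}y(c,\zeta(b)).\tag{2}$$
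For $c\notin A$, the summand equals $x^E_{(c,b)}$ by definition. For $c\in A$, it equals $x^E_{(c,b)}$ by (1), provided that $(\nu(c),\zeta(b))$ is clean. So if $(\nu,b)\in Z$ and all these checks are clean, (2) is the corresponding equation of $W$.

Thus the equation at $z$ can fail only if a qubit of $E\setminus L$ lies within bounded distance of $z$ in the product graph. This graph has bounded degree, and the lemma follows. ∎

**Lemma 12.** *If $E\subseteq L$ has syndrome $\sigma$, then $E=E(x^E)$.*

*Proof.* Let $Y=(Y_V,Y_C)=E+E(x^E)$. This set lies in $\operatorname{supp}(F)$, has zero syndrome, and vanishes on all qubits used by the readout.

We first write $Y$ as a sum of generators in $I\times J$. By Fact 5(a), the rows of $H^T$ indexed by $J$ are independent, and so are its columns indexed by $I$. Let $T$ be a right inverse of those rows, padded with zero columns outside $J$. Put $M=Y_CT$, which is supported on $I\times J$. Then
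$$H^TM=Y_VH^TT=Y_V,\qquad H^T(MH^T+Y_C)=Y_VH^T+H^TY_C=0.$$
The nonzero rows of $MH^T+Y_C$ lie in $I$, so $Y_C=MH^T$.

We now show that $M=0$. For $a\in A$, we have $M(a,v)=Y(\nu(a),v)$. This is zero, because the qubit either is used by the readout or lies outside $\operatorname{supp}(F)$. For the same reason, $M(c,b)=Y(c,\zeta(b))=0$ for $c\notin A$ and $b\in B$.

Suppose that some row $c\notin A$ of $M$ has nonempty support $X\subseteq J\setminus B$. By Fact 5(a), some point of $X$ lies on more than $\Delta_V/2$ links private in $X$. It is adjacent to at most one point of $B$, so by Fact 5(c) one of these links, say $\zeta$, misses $B$. Then $Y(c,\zeta)=1$. But row $c$ of $F$ is contained in $B$, so $(c,\zeta)\notin\operatorname{supp}(F)$. This is a contradiction. ∎

### 4.4 Placing a system

**Lemma 13.** *There is a constant $\eta_1>0$ with the following property. Suppose that both factors have $(h,\ell,\kappa)$-backbones, and let $S$ be a cubic system of size $t$ with $1+t\ell\kappa\le\eta_1h$. In expected time $t\ell\,\mathrm{polylog}\,N$, we can find a wiring with $|F|=O(t\ell)$ such that the solutions of $W$ and $S$ are in bijection. An assignment violating $k$ equations of $W$ gives one violating at most $3k$ equations of $S$.*

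*Proof.* The *trace* of an ordered pair of sites is the union of the two sites and the route between their feet. It is connected and has $O(\ell)$ points. There are $\Omega(|K|)$ sites, and each point is the foot of $O(1)$ of them. Hence the trace of two independent uniform sites contains any given point with probability $O(\kappa)$.

Call the unknowns and equations of $S$ its *nodes*, and call its nonzero coefficients *wires*. Each node chooses a row in $A$ and a site of the second factor. Each wire chooses a row in $A$. All choices are uniform and independent.

*Gates.* Consider a node with row $a$ and site $(u,b_0,b_1,b_2,b_3)$. Let $\zeta_0$ be a link containing $b_0,b_1$, and let $\zeta_1$ be a link containing $b_1,b_2,b_3$. By their levels, $\zeta_0$ misses $b_2$ and $b_3$, and $\zeta_1$ misses $b_0$.

- For an unknown, put $(a,b_0),(a,b_1),(a,b_2)$ in $F$, and put $(a,\zeta_0),(a,\zeta_1)$ in $Z$. These two qubits make the three values equal.
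- For an equation with $i$ unknowns, put $(a,b_1),\dots,(a,b_i)$ in $F$, and put $(a,\zeta_1)$ in $Z$. Put this qubit in $R$ if the right-hand side is $1$.

No other qubits belong to $R$. By a fixed rule, give the wires at a node distinct generators of its gate as *ports*.

*Wires.* A wire with row $a''$ joins its ports $(a,b)$ and $(a',b')$ by three *segments*:
$$(a,b)\ \to\ (a'',b)\ \to\ (a'',b')\ \to\ (a',b').$$
In each segment one coordinate is fixed. The other follows a shortest path inside the trace of the sites of its two ends. Put all generators on the segment in $F$. For each step, choose a link containing its two points, and put the corresponding qubit in $Z$. Since the path is shortest, this link contains no third point of the path.

Gates and middle segments are *horizontal pieces*, and the other segments are *vertical pieces*. The trace of a gate is its site. Two horizontal pieces *collide* if they lie in the same row and some link meets both their traces. Collisions of vertical pieces in the same column are defined likewise.

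**Claim 14.** *If there are no collisions, then $W$ has the stated properties.*

*Proof.* Every segment has distinct ends. Indeed, $a''\in\{a,a'\}$ would make the middle segment collide with a gate, and $b=b'$ would make the two vertical segments collide.

A point of $A$ is adjacent in $I$ only to its own point $u$. Hence the path of a vertical segment, and the links chosen along it, contain no point of $A$ other than its ends. Those ends belong to horizontal pieces. So every generator of $F$ in a row of $A$ belongs to a horizontal piece, and every other generator belongs to a vertical piece.

Let $z\in Z$, and suppose that $z$ lies in the support of a generator of $F$ outside the piece that created $z$. If $z=(a,\zeta)$, that generator belongs to a second horizontal piece in row $a$ whose trace meets $\zeta$. If $z=(\nu,b)$, its row is not in $A$, so it belongs to a second vertical piece in column $b$ whose trace meets $\nu$. Either case is a collision. For the same reason, pieces overlap only at their intended junctions.

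Thus $F$ is partitioned into trees, one for each unknown of $S$, formed by its gate and its wires. The system $W$ consists of equalities along these trees, together with the equations of $S$ applied to the ports. Read each unknown from one generator of its gate. A violated equation of $W$ then spoils at most three equations of $S$. ∎

**Claim 15.** *Choices without collisions can be found in expected time $t\ell\,\mathrm{polylog}\,N$.*

*Proof.* Call two pieces *related* if they depend on the choice of a common node or wire. Each piece is related to $O(1)$ others.

Two horizontal pieces have the same row with probability $O(1/h)$, independently of their traces. Two vertical pieces attached to the same node have different columns. If they are attached to different nodes, they have the same column with probability $O(1/h)$, again independently of their traces.

Unrelated pieces have independent traces. There are $O(\ell)$ points in or adjacent to the first trace, so some link meets both traces with probability $O(\ell\kappa)$. The probabilities of all collisions involving a given piece therefore sum to $O((1+t\ell\kappa)/h)=O(\eta_1)$.

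We use the following case of the Moser–Tardos theorem [MT10]. Let bad events be determined by independent variables. Suppose that, for each event, the probabilities of the events sharing a variable with it, itself included, sum to at most $1/4$. Then repeatedly resampling the variables of an occurring event terminates. The expected number of steps is at most four times the sum of the probabilities of all the events.

For small $\eta_1$, the hypothesis holds, and the expected number of steps is $O(t)$. To detect collisions, keep a list of the pieces for each pair consisting of a row or column and a link, and keep track of the lists with two or more entries. A step changes $O(1)$ pieces, and hence $O(\ell)$ entries. ∎

The two claims prove the lemma. ∎

### 4.5 Proof of Theorem 8

In case (a), use Lemma 9(a) with $h$ a large constant multiple of $t\log t$. In case (b), use Lemma 9(b). For small $\eta$ and large $\beta_0$, the hypothesis of Lemma 13 holds in both cases.

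Take $L$ and $\sigma$ from the resulting wiring. By Lemmas 11 and 12, the maps $x\mapsto E(x)$ and $E\mapsto x^E$ are inverse bijections between the solutions of $W$ and the errors in $L$ with syndrome $\sigma$. Together with Lemma 13, this gives the first assertion. Lemmas 11 and 13 give the second.

Finally, $|L|=O(t\ell)$. Markov's inequality turns the expected running times into the stated bounds, at the cost of a logarithmic factor. ∎

## 5 Robust systems

**Lemma 16.** *There is a constant $\beta$ with the following property. Let $S$ be a system of sufficiently large size $t$, and put $\lambda=2^{(\log t)^{2/3}}$. In time $t\lambda^\beta$, we can construct a cubic system $S^*$ of size at most $t\lambda^\beta$ such that:*

1. *If $S$ is solvable, then so is $S^*$.*
2. *From any assignment violating at most $t/\lambda^\beta$ equations of $S^*$, we can compute a solution of $S$ in time $t\lambda^\beta$.*

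*Proof.* By Lemma 7, we may assume that $S$ is cubic. Put $d=\lceil(\log t)^{1/3}\rceil$ and $q=2^{\lceil(\log t)/d\rceil}$. Then $t\le q^d\le2^dt$, and both $q$ and $2^{d^2}$ are $\lambda^{O(1)}$. Let $\mathbb F$ be the field with $4q$ elements, and let $U\subset\mathbb F$ be an additive subgroup of size $q$.

*Routing.* Index the equations and the unknowns by $U^d$, padding with zeros. Greedy edge coloring writes the matrix of $S$ as a sum of five terms, each a diagonal matrix times a permutation matrix.

View $U^d$ as a binary cube. A Beneš network [Lei92] factors each permutation, in time $O(q^d\log t)$, into $O(\log t)$ layers of the form
$$f'(p)=(1+\alpha(p))f(p)+\alpha(p)f(p+u),$$
with $u\in U^d$ and $\alpha:U^d\to\mathbb F_2$. Introduce an unknown function for the output of each layer. Then $S$ becomes $O(\log t)$ identities, in $O(\log t)$ unknown functions, of the form
$$a_0(p)+\sum_{i=1}^5a_i(p)f_{j_i}(p+u_i)=0\qquad(p\in U^d).\tag{3}$$
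Here the $a_i$ are known binary functions, and $u_i\in U^d$. An $\mathbb F$-valued solution gives a binary one: apply any $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that fixes $1$.

*Encoding.* Let $P_k$ be the space of $d$-variate polynomials over $\mathbb F$ of degree less than $k$ in each variable. Interpolate each $a_i$ by an element of $P_q$, and put $z(X)=\prod_{u\in U}(X-u)$.

The new unknowns are the values on $\mathbb F^d$ of the functions $f_j$, and of $d$ further functions $g_1,\dots,g_d$ for each identity. For each function and each axis-parallel line, impose $2q$ linear equations saying that the restriction to the line has degree less than $2q$. For each identity, impose
$$a_0(p)+\sum_{i=1}^5a_i(p)f_{j_i}(p+u_i)=\sum_{i=1}^dz(p_i)g_i(p)\qquad(p\in\mathbb F^d).\tag{4}$$

This system can be written down in time $t\lambda^{O(1)}$, and each unknown occurs $\lambda^{O(1)}$ times. Expand it over $\mathbb F_2$, and apply Lemma 7 to obtain $S^*$.

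*Completeness.* Interpolate a solution of (3) by elements of $P_q$. The left side of (4) then lies in $P_{2q}$ and vanishes on $U^d$. Divide it successively by $z(X_1),\dots,z(X_d)$. The quotients lie in $P_{2q}$ and serve as the $g_i$. The remainder lies in $P_q$ and vanishes on $U^d$, so it is zero.

*Soundness.* By Lemma 7, an assignment as in the second assertion gives one that violates $k\le t\lambda^{O(1)-\beta}$ of the equations over $\mathbb F$.

We use a theorem of Viderman [Vid15, Theorem 3.2 in the arXiv version]. Let $\mathcal C$ be a linear code of relative distance $\delta$, and let $i\ge3$. Restrict a word to a random axis-parallel hyperplane. Then the expected relative distance of the restriction from $\mathcal C^{\otimes(i-1)}$ is at least $\delta^i/(2i^2)$ times the relative distance of the word from $\mathcal C^{\otimes i}$.

Apply this for $i=d,\dots,3$ to the Reed–Solomon code of length $4q$ and dimension $2q$, for which $\delta>1/2$. A random axis-parallel two-dimensional plane contains a line with a violated equation with probability at most $k(4q)^{2-d}$. On every other plane, the restriction is a codeword. So each unknown function is within relative distance
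$$2^{O(d^2)}k(4q)^{2-d}\le\lambda^{O(1)-\beta}$$
of $P_{2q}$. For large $\beta$, this bound and $k/(4q)^d$ are both less than $4^{-d}/(d+6)$.

Replace every function by its nearest element of $P_{2q}$. Each identity (4) now fails on less than a $4^{-d}$ fraction of the points. The difference of its two sides lies in $P_{3q}$, and a nonzero element of $P_{3q}$ is nonzero on more than a $4^{-d}$ fraction of the points. So (4) holds everywhere. Restricting to $U^d$ gives a solution of (3).

*Decoding.* To compute the nearest polynomials, correct up to $q$ errors on every line, one direction after another. By induction on $d$, this removes any error pattern of density at most $4^{-d}$. Indeed, at most a quarter of the hyperplanes with a fixed last coordinate have error density above $4^{-(d-1)}$. The first $d-1$ rounds repair all the other hyperplanes, so each line in the last round has at most $q$ errors. The total time is $t\lambda^{O(1)}$. ∎

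## 6 Proofs of the main results

### 6.1 Proof of Theorem 1

Decoding $s$ erasures with spill $0$ amounts to solving a solvable system of size $O(s)$. So statement (1) implies (2) and (4), which in turn imply (3) and (5), respectively.

Assume statement (3), and let $S$ be a solvable system of size $t$. Construct $S^*$ by Lemma 16, and put $t^*=t\lambda^\beta$. Generate a member of the family with $n=\Theta(t^*\log t^*)$. If the constant is large enough, Theorem 8(a) embeds $S^*$ in an erasure of size $s\le\gamma D$. Also $s\le t\lambda^{\beta+1}$ for large $t$. Since $S^*$ is solvable, the decoding promise holds.

The function $\mu$ is increasing for $s\ge2$. So the decoder returns, in time $t^{\theta+o(1)}$, a set whose spill is at most
$$\mu(t\lambda^{\beta+1})\le\frac{t\lambda^{\beta+1}}{2^{(\log t)^{3/4}}}=o(t/\lambda^\beta).$$
By Theorem 8, its readout violates at most $t/\lambda^\beta$ equations of $S^*$. Lemma 16 then gives a solution of $S$. All other steps take time $t^{1+o(1)}$. A solution can be verified, so repetition gives success probability $2/3$. This proves statement (1).

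Now assume statement (5). Choose a member of the family with $N=\Theta(t^*(\log t^*)^{\beta_0+1})$, and use Theorem 8(b). Since $N\le t\lambda^{\beta+1}$ for large $t$, the same calculation proves statement (1). ∎

### 6.2 Proofs of Corollaries 2 and 3

For Corollary 2, testing whether a subset of $L$ has syndrome $\sigma$ is a solvability question of size $O(|L|)$. For the converse, use the instances of Section 6.1. If $S$ is solvable, then some subset of $L$ has syndrome $\sigma$. If $S$ is not solvable, then every set with syndrome $\sigma$ exceeds the allowed spill, since otherwise we could extract a solution of $S$.

For Corollary 3, apply Lemma 7 and Theorem 8(a) directly, without Lemma 16. Both preserve the number of solutions. So a system with a unique solution gives an erasure containing exactly one error with syndrome $\sigma$. By linearity, the syndrome determines the error in this erasure. The readout of that error solves the system. ∎

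### 6.3 Proof of Corollary 4

We wish to decide whether $\Phi x=\rho$ is solvable. Choose a uniform vector $x$ and a uniform bit $\xi$, and put $r=\Phi x+\xi\rho$. Consider the system
$$\Phi x'+\xi'\rho=r$$
in the unknowns $x'$ and $\xi'$. If $\rho\notin\operatorname{im}\Phi$, then every solution has $\xi'=\xi$. If $\rho\in\operatorname{im}\Phi$, then $r$ is independent of $\xi$. It therefore suffices to compute, from $r$, the value of $\xi'$ in some solution. Comparing it with $\xi$ over a constant number of trials distinguishes the two cases.

We may assume that $\rho\ne0$. Make the system cubic, and embed it by Theorem 8(b) with $N=t^{1+o(1)}$. Let $g=(a,v)$ be a gate generator that carries $\xi'$. The point $a$ has only one neighbor in $I$, so by Fact 5(c) it lies on a second private link $\nu^*\ne\nu(a)$. Row $\nu^*$ contains no qubit of $Z$, because the links used by vertical segments contain two points of $I$. Put
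$$L'=\bigl(L\cup(\{\nu^*\}\times V)\bigr)\setminus\{(\nu^*,v)\}.$$
This erasure is narrow apart from row $\nu^*$.

By assumption, there are $w,w'\in\ker H$ with $w(v)=w'(\nu^*)=1$. Wiedemann's algorithm finds $w'$ in time $n^{2+o(1)}=N^{1+o(1)}$. The set $\{\nu^*\}\times w$ has zero syndrome, and the set $\Lambda=w'\times\{v\}$ has even overlap with every generator. If $\bar x$ solves $W$, then $E(\bar x)+\bar x_g(\{\nu^*\}\times w)$ lies in $L'$ and has syndrome $\sigma$. So the decoding promise holds for $(L',\sigma)$.

Let $E\subseteq L'$ be any error with syndrome $\sigma$. The proof of Lemma 11 derives the equations of $W$ without using any check in row $\nu^*$, so $x^E$ solves $W$.

Next, repeat the proof of Lemma 12 with the link $\nu^*$ deleted from the first factor. The columns indexed by $I$ remain independent, because every nonempty subset of $I$ has at least two private links. The rest of that proof does not use row $\nu^*$. It shows that $E+E(x^E)$ is supported in that row.

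At the qubit $(\nu^*,v)$, the error $E$ is zero and $E(x^E)$ equals $x^E_g$. Since $E(x^E)+R$ is a sum of generators,
$$\langle E+R,\Lambda\rangle=\langle E+E(x^E),\Lambda\rangle=x^E_g.$$
A maximum-likelihood decoder returns a set $\widehat E$ equivalent to some such $E$. Hence $\langle\widehat E+R,\Lambda\rangle$ is the value of $\xi'$ in a solution, as required. ∎
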